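\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\prop}{\mathrm{PROP}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}

\title{Indirect Coflow Scheduling without Dual Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider coflow scheduling of a single rational demand matrix, where data may be relayed through intermediate nodes. Lindermayr, Pruhs, Richa, and Wilson proved that, with fractional matchings, a direct schedule computable in polynomial time has average completion time within a factor of $16$ of the best indirect schedule. Their proof fits dual solutions to two linear programs. We obtain the factor $2$ from a single displayed calculation, by serving each demand at a fixed rate: its size divided by the larger of its row sum and its column sum. An application of Cauchy--Schwarz then improves the factor to $\sqrt2$. We also give a short proof of their second theorem, which determines the worst-case makespan and average completion time for integral matchings up to constant factors.
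\end{abstract}

\section{Introduction}

We consider the model of \emph{indirect coflow scheduling} studied by Lindermayr, Pruhs, Richa, and Wilson~\cite{LPRW25}. Our goal is a simpler proof of their constant-factor approximation theorem. As their paper has a second main theorem, on worst-case bounds, we reprove that one as well. All proofs below are self-contained.

\subsection{Background and Motivation}

An application running on $n$ nodes needs to move $D_{ij}$ units of data from node $i$ to node $j$. Time proceeds in rounds, and in a round every node can send one unit and receive one unit. With \emph{integral matchings}, a node sends to at most one node and receives from at most one node per round. With \emph{fractional matchings}, it may divide its capacity among many nodes. A routing is \emph{direct} if all data goes straight to its destination, whereas an \emph{indirect} routing may use relays.

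For fractional matchings, it is shown in~\cite{LPRW25} that a greedy direct routing is $16$-approximate for average completion time, even against indirect routings. The proof introduces a sender relaxation and a receiver relaxation, slows both down by a factor of four, and writes them as linear programs. It then builds two dual solutions from the run of the algorithm, and bounds the sum of their values by arguing about how long a demand can be blocked. We are not aware of any other proof.

\subsection{Summary of Results}

Our first theorem is Theorem~1 of~\cite{LPRW25}, with $16$ replaced by $2$.

\begin{theorem}\label{thm:frac}
For fractional matchings, there is a polynomial-time algorithm that, given any nonnegative rational demand matrix, outputs a direct routing whose average completion time is at most twice that of an optimal indirect routing. In particular, it is $2$-approximate in both the direct and the indirect setting.
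\end{theorem}

The idea is to let the algorithm imitate the obvious lower bound. A sender with total demand $S>t$ must still hold a $1-t/S$ fraction of it at time $t$, and a similar statement holds for receivers. Our algorithm leaves, of each individual demand, exactly the larger of the two fractions at its endpoints. Since a maximum of two nonnegative numbers is at most their sum, the theorem follows. No linear program, rescaling of time, or blocking argument is needed.

Two complements follow the proof, and Theorem~\ref{thm:frac} depends on neither. The same algorithm is in fact $\sqrt2$-approximate (Proposition~\ref{prop:sqrt}), and the greedy algorithm of~\cite{LPRW25} is itself $2$-approximate (Proposition~\ref{prop:greedy}). Table~\ref{tab:results} collects these bounds.

\begin{table}[ht]
\centering
\caption{Guarantees for average completion time with fractional matchings, relative to an optimal indirect routing.}\label{tab:results}
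\smallskip
\begin{tabular}{llll}
\toprule
algorithm & ratio & argument & reference\\
\midrule
greedy & $16$ & double dual fitting & \cite{LPRW25}\\
greedy & $2$ & potential function & Proposition~\ref{prop:greedy}\\
fixed rates & $2$ & $\max\{x,y\}\le x+y$ & Theorem~\ref{thm:frac}\\
fixed rates & $\sqrt2$ & Cauchy--Schwarz & Proposition~\ref{prop:sqrt}\\
\bottomrule
\end{tabular}
\end{table}

For the second theorem, let $n\ge2$ and $B>0$, put $b=\max\{B,2\}$, and define
\[
\Lambda=b\cdot\max\{1,\log_b n\}=
\begin{cases}
2\log_2 n & \text{if } B\le2,\\
B\log n/\log B & \text{if } 2\le B\le n,\\
B & \text{if } n\le B.
\end{cases}
\]

\begin{theorem}\label{thm:int}
There is a polynomial-time algorithm that, given a nonnegative rational demand matrix and a rational bound $B$ on its row and column sums, outputs an indirect integral routing with makespan and average completion time $O(\Lambda)$. If all entries equal $B/n$, then every indirect integral routing has makespan and average completion time $\Omega(\Lambda)$.
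\end{theorem}

This is Theorem~2 of~\cite{LPRW25}.\footnote{The lower bound is written there as $\Omega(\max\{\log n,B\log n/\log B,B\})$. The middle term is to be read for $B\ge2$, since it diverges as $B\downarrow1$. With this reading $\Lambda$ dominates all three terms. If no bound $B$ is supplied, the algorithm can use the largest row or column sum: decreasing $B$ raises $\Lambda$ by a factor of at most $3/e$, because $b/\ln b$ lies in $[e,3]$ on $[2,e]$ and increases afterwards.}
One construction gives the upper bound in all three ranges of $B$, for every $n\ge2$ and without assuming that $n$ is a perfect power. The lower bound keeps the distinction between short and long paths used in~\cite{LPRW25}. The binomial theorem takes the place of their estimates with Stirling's formula and derivatives.

\subsection{Related Work}

Coflows were proposed as a networking abstraction by Chowdhury and Stoica~\cite{CS12}. For integer demands and direct integral routing, minimizing average completion time is a sum edge coloring problem. Bar-Noy et al.~\cite{BBHST98} showed that greedy coloring is $2$-approximate by comparing it with a sum of single-vertex lower bounds. Our lower bound is the fractional form of theirs, and it also underlies the two relaxations in~\cite{LPRW25}. Proposition~\ref{prop:greedy} extends their result to the present model. Gandhi and Mestre~\cite{GM09} obtained the ratio $\sqrt2$ for bipartite graphs with a different algorithm. In Proposition~\ref{prop:sqrt} we borrow their idea of combining this lower bound with a second one, obtained by assigning edges to endpoints. The dual fitting in~\cite{LPRW25} draws on work of Dinitz and Moseley~\cite{DM20}.

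Rates proportional to demand sizes are used in the systems Orchestra~\cite{CZMJS11} and Varys~\cite{CZS14}, with the aim that all transfers of a coflow finish together. We normalize each demand by its own two endpoints instead. The corresponding edge weights $1/\max\{\deg u,\deg v\}$ are folklore, and appear for example as Metropolis--Hastings weights~\cite{BDX04}. Our contribution is the observation that this rule makes the comparison with indirect routings immediate.

The tools for Theorem~\ref{thm:int} come from oblivious routing. Spreading data over intermediate nodes is due to Valiant and Brebner~\cite{VB81}. Routing by the digits of a cyclic offset is the all-to-all scheme of Bruck et al.~\cite{BHKUW97}; we use it in place of the elementary basis scheme of Amir et al.~\cite{AWSWKA22}, which was extended to general network sizes in~\cite{WASWK23}. Cyclic shifts with a time-reversed second phase and nonuniform intermediate nodes also appear in Baral et al.~\cite{BKMRWZ26}. Playing a count of short paths against the capacity used by long paths is the method of~\cite{AWSWKA22,LPRW25}.

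\section{Notation and Formal Definitions}

The model is that of~\cite{LPRW25}. The nodes are $N=\{0,\dots,n-1\}$ with $n\ge2$, and $D\ne0$ is a nonnegative rational $n\times n$ matrix. Round $t\ge1$ lasts from time $t-1$ to time $t$. A \emph{path} starts at a node at time $0$ and ends at an integer time $t\ge1$, its \emph{completion time}. In each round it either waits or \emph{hops} to another node. (These are the virtual and physical edges of~\cite{LPRW25}.)

A \emph{routing} places nonnegative amounts of data on finitely many paths, subject to two conditions.
\begin{description}
\item[Capacity:] in every round, at most one unit hops out of each node, and at most one unit hops into each node.
\item[Demand:] the paths from $i$ to $j$ carry $D_{ij}$ units in total. Allowing a surplus would change nothing, as it can be discarded.
\end{description}
A routing is \emph{direct} if every path that carries data has at most one hop. It is \emph{integral} if, in every round, each node sends data to at most one node and receives data from at most one node. The words \emph{indirect} and \emph{fractional} mean that the respective restriction is not imposed.

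The \emph{makespan} of a routing $f$ is the largest completion time of any of its data. Its total completion time $\cost(f)$ is the sum over all paths of amount times completion time. Dividing by the constant $\sum_{i,j}D_{ij}$ gives the \emph{average completion time}. Let $U_f(t)$ be the amount of data with completion time greater than $t$. Data that completes at time $c$ is counted in $U_f(0),\dots,U_f(c-1)$, so
\begin{equation}\label{eq:cost}
\cost(f)=\sum_{t=0}^{\infty}U_f(t).
\end{equation}

The number of rounds needed can be exponential in the encoding length of $D$, so our algorithms describe identical consecutive rounds once, with a multiplicity. We write $x^+=\max\{x,0\}$.

\section{Fractional Matchings and Average Completion Time}

This section proves Theorem~\ref{thm:frac}. Let $\opt$ be the optimal total completion time over all indirect fractional routings. A diagonal demand can complete at time $1$ without using capacity, and then adds the same amount to our cost and to $\opt$. We therefore assume in this section that $D_{ii}=0$ for all $i$. Let
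\[
S_i=\sum_jD_{ij},\qquad R_j=\sum_iD_{ij},\qquad L_{ij}=\max\{S_i,R_j\}.
\]
From now on we only consider pairs $(i,j)$ with $D_{ij}>0$.

\paragraph{Algorithm PROP:} In every round and for every pair $(i,j)$, send $D_{ij}/L_{ij}$ units directly from $i$ to $j$, or all that remains of this demand if that is less.

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
The rates and durations are computed with $O(n^2)$ arithmetic operations. In each round, node $i$ sends at most $\sum_jD_{ij}/S_i=1$ and node $j$ receives at most $\sum_iD_{ij}/R_j=1$, so $\prop$ is feasible.

Let $f$ be any routing, direct or not. By time $t$, at most $t$ units have left any node and at most $t$ units have entered it. Hence
\begin{equation}\label{eq:lower}
U_f(t)\ge\sum_i(S_i-t)^+\qquad\text{and}\qquad U_f(t)\ge\sum_j(R_j-t)^+ .
\end{equation}
Since $L_{ij}$ equals $S_i$ or $R_j$,
\begin{align*}
U_{\prop}(t)=\sum_{i,j}D_{ij}\Bigl(1-\frac{t}{L_{ij}}\Bigr)^{+}
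&\le\sum_{i,j}D_{ij}\Bigl(1-\frac{t}{S_i}\Bigr)^{+}+\sum_{i,j}D_{ij}\Bigl(1-\frac{t}{R_j}\Bigr)^{+}\\
&=\sum_i(S_i-t)^++\sum_j(R_j-t)^+\;\le\;2\,U_f(t).
\end{align*}
Summing over $t$ and using~\eqref{eq:cost} gives $\cost(\prop)\le2\cost(f)$.
\end{proof}

We turn to the two complements. Call the $n$ rows and $n$ columns of $D$ \emph{ports}, and let the \emph{load} $\ell_v$ of a port $v$ be the sum of its entries. Put $\psi(x)=\sum_{t=0}^\infty(x-t)^+$. Adding the two bounds in~\eqref{eq:lower} and summing over $t$ yields
\begin{equation}\label{eq:psi}
\sum_v\psi(\ell_v)\le2\,\opt .
\end{equation}

\begin{proposition}\label{prop:sqrt}
$\cost(\prop)\le\sqrt2\cdot\opt$.
\end{proposition}

\begin{proof}
Assign each demand to whichever of its two ports has the larger load, breaking ties arbitrarily. Let $a_v\le\ell_v$ be the amount assigned to $v$. Any routing delivers at most $t$ units of this amount by time $t$, and no demand is assigned twice. Thus $\sum_v\psi(a_v)\le\opt$.

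The continuous function $\psi(x)/x^2$ is nonincreasing for $x>0$. Indeed, for an integer $k\ge1$ and $k-1<x<k$ we have $\psi(x)=kx-k(k-1)/2$, so the derivative of $\psi(x)/x^2$ is $k(k-1-x)/x^3<0$. Summing over the ports with $a_v>0$, and using this monotonicity, Cauchy--Schwarz, and~\eqref{eq:psi}, we get
\[
\cost(\prop)=\sum_v\frac{a_v}{\ell_v}\,\psi(\ell_v)
\le\sum_v\sqrt{\psi(a_v)\,\psi(\ell_v)}
\le\sqrt{\opt\cdot2\,\opt}\,.\qedhere
\]
\end{proof}

The greedy algorithm of~\cite{LPRW25} sends, in each round, an arbitrary maximal fractional matching of the remaining demands. Maximality means that each remaining demand is either sent in full or has a \emph{saturated} port, that is, one that transfers a whole unit in this round.

\begin{proposition}\label{prop:greedy}
Every greedy routing $g$ satisfies $\cost(g)\le2\,\opt$.
\end{proposition}

\begin{proof}
Let $\Phi(t)$ be the sum of $\psi$ over the remaining port loads at time $t$. Suppose that a port with remaining load $\ell$ transfers $x$ units in round $t+1$. Its term drops by $\psi(\ell)-\psi(\ell-x)$. This is always at least $x$, by the first summand of $\psi$, and it telescopes to $\ell$ if $x=1$. So a saturated port pays for all of its remaining demands, and any other port pays for those of its demands that are sent in full. By maximality every remaining demand is paid for, that is, $U_g(t)\le\Phi(t)-\Phi(t+1)$. Now~\eqref{eq:cost} and~\eqref{eq:psi} give $\cost(g)\le\Phi(0)\le2\,\opt$.
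\end{proof}

\section{Integral Matchings and Worst-Case Bounds}

This section proves Theorem~\ref{thm:int}. Diagonal entries are allowed again. We begin with the upper bound.

\begin{lemma}\label{lem:upper}
If all row and column sums of $D$ are at most $B$, then an integral routing with makespan at most $21\Lambda$ can be computed from $D$ and $B$ in polynomial time.
\end{lemma}

\begin{proof}
Let $q=\min\{\lceil b\rceil,n\}\ge2$, and let $Q=q^d$ be the least power of $q$ that is at least $2n$. Call the integers $w\in\{n,\dots,Q-1\}$ \emph{hubs}, and place hub $w$ at node $w\bmod n$. Split every demand into equal pieces, one per hub. There are at least $Q/2$ hubs, so the pieces with a given source and a given hub have total size at most $2B/Q$.

The first phase moves every piece to its hub. A piece with source $i$ and hub $w$ has the \emph{offset} $s=w-i\in\{0,\dots,Q-1\}$, which we write in base $q$ as $s=\sum_{k<d}s_kq^k$. The phase has a step $(k,a)$ for each $0\le k<d$ and $1\le a<q$, in lexicographic order. In step $(k,a)$, every node $x$ passes its pieces with $s_k=a$ to node $(x+aq^k)\bmod n$. This is an integral matching, except that the pieces simply wait if $n$ divides $aq^k$. Over all steps a piece advances by $s$, and so it reaches its hub.

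Consider the pieces that node $x$ passes on in step $(k,a)$. There are $Q/q$ offsets with $s_k=a$. Each of them determines the source $i$, because $x\equiv i+(s\bmod q^k)\pmod n$, and hence also the hub $i+s$. These pieces therefore have total size at most $(Q/q)(2B/Q)=2B/q$. We carry out the step in $m=\lceil2B/q\rceil$ rounds, sending a $1/m$ fraction of each piece per round.

For the second phase, apply the same construction to the transpose of $D$. This moves every piece from its destination to its hub. Played backwards, it moves every piece from its hub to its destination, still by integral matchings within the capacities.

We have $q\le\frac32b$ and $d\le2+\log_qn\le3\max\{1,\log_bn\}$. The makespan is thus at most
\[
2d(q-1)m\le2d(2B+q)\le7bd\le21\Lambda .
\]
Since $q\le n$ and $Q<2nq\le2n^2$, there are only polynomially many pieces and steps.
\end{proof}

\begin{lemma}\label{lem:lower}
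If every entry of $D$ equals $B/n$, then in every integral routing at least a $0.03$ fraction of the data has completion time greater than $\Lambda/16$.
\end{lemma}

\begin{proof}
In each round a node sends to at most one other node. So the position at time $t$ of a path that carries data is determined by its source and the set of rounds in which it hops. Consequently, a source delivers data to at most $\binom tk$ destinations by time $t$ along paths with exactly $k$ hops. Each destination accounts for a $1/n$ fraction of the data of that source.

If $B<2$, let $t=\lfloor\frac12\log_2n\rfloor$. The fraction delivered by time $t$ is at most $2^t/n\le n^{-1/2}<0.97$, and $t+1>\Lambda/4$.

If $B\ge2$, let $H=\lceil\frac12\log_Bn\rceil$ and $t=\lfloor BH/8\rfloor$. Then $t+1>BH/8\ge\Lambda/16$, and $1\le H\le\lceil\frac12\log_2n\rceil\le\log_2n$. The first $t$ rounds have total capacity $nt$. Hence paths with at least $H$ hops deliver at most $nt/H\le Bn/8$ units by time $t$, which is one eighth of all data. By time $t$, paths with fewer than $H$ hops serve at most
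\[
\sum_{k<H}\binom tk\le B^{H-1}\Bigl(1+\frac1B\Bigr)^{t}\le\sqrt n\,e^{H/8}\le\sqrt n\,2^{H/4}\le n^{3/4}
\]
destinations per source, where the first inequality follows from the binomial theorem. Altogether, the fraction delivered by time $t$ is at most $\frac18+n^{-1/4}\le\frac18+2^{-1/4}<0.97$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
The average completion time never exceeds the makespan. So Lemma~\ref{lem:upper} bounds both from above by $21\Lambda$, and for uniform demands Lemma~\ref{lem:lower} bounds both from below by $0.03\,\Lambda/16$.
\end{proof}

\section{Conclusion}

With fractional matchings, the fixed rates $D_{ij}/\max\{S_i,R_j\}$ leave, after every round, at most twice as much data undelivered as any indirect routing does. This gives the approximation theorem of~\cite{LPRW25} without duality. Proposition~\ref{prop:sqrt} shows further that relays can improve the average completion time in this setting by a factor of at most $\sqrt2$; we do not know the best possible constant. For integral matchings our bounds, like those of~\cite{LPRW25}, concern the worst case. They do not answer the question raised there of whether a constant-factor approximation exists.

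\end{document}
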